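# Constructing the Dependency Structure of a Probabilistic Network from Hole-Free Independencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wong and Butz showed that a *conflict-free* set of nonembedded conditional independencies has a unique acyclic hypergraph as a perfect-map. In this paper, we replace conflict-freedom by a weaker condition, *hole-freedom*, which can be tested in polynomial time. From a hole-free set of nonembedded independencies, we construct in polynomial time an acyclic hypergraph that may contain auxiliary attributes, together with functional dependencies that determine them. Equivalent inputs yield the same hypergraph, and conflict-free inputs yield that of Wong and Butz. Our main result is that this structure is a *perfect-map* of the input, when separation is supplemented by one rule for the functional dependencies, and that it generates *exactly* the finite-valued distributions satisfying the input, zeros included. Hole-freedom is also necessary for the second property. If the input has a hole and domain sizes are unrestricted, then no Markov or Bayesian network generates exactly these distributions, whatever finite-valued hidden variables and functional dependencies are added.

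**Index Terms**—Probabilistic networks, dependency structure, conditional independence, conflict-free dependencies, chordal graphs, hidden variables.

## 1 Introduction

A probabilistic network stores a joint distribution as a product of tables. Its *dependency structure* says which tables are needed and which conditional independencies follow. An acyclic hypergraph is an especially convenient structure, because marginals can be computed on it by local propagation.

When a network is shared by several agents, its structure has to be assembled from the independencies known to the individual experts. Wong and Butz [22] solved this problem for *nonembedded* independencies, that is, those mentioning every variable, provided that they are *conflict-free*. They construct a unique acyclic hypergraph and prove that it is a perfect-map of the input. If the input has a conflict, it is handed back to the experts.

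A conflict is not a contradiction, however. Every set of independencies is satisfied by some distributions, and the experts may all be right. It is therefore natural to ask which inputs can be turned into a network without discarding a statement and without assuming a new one.

In this paper, we answer this question for nonembedded input and finite domains of unrestricted size. We associate a graph with the input and call the input *hole-free* if this graph is chordal. Both conditions in the definition of conflict-freedom may fail for a hole-free input. For every hole-free input, we construct an acyclic hypergraph in which certain separators carry an auxiliary attribute, determined by functional dependencies. We prove that this structure is a perfect-map, under a separation test that takes those dependencies into account. We also prove that its distributions, marginalized onto the original attributes, are precisely the distributions satisfying the input. The test and the construction take polynomial time, and the structure of [22] is the special case with no auxiliary attribute.

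We then show that the hypothesis cannot be weakened. If the input has a hole, no Markov or Bayesian network generates precisely the distributions satisfying it. This remains true when cyclic hypergraphs, hidden variables, and arbitrary functional dependencies are allowed.

The rest of the paper proceeds as follows. Section 2 collects the basic notions, and Section 3 reviews related research. Section 4 gives the construction and its properties. Section 5 treats inputs that contain a hole, and Section 6 concludes. The propositions are proved in the Appendix.

## 2 Basic Notions

### 2.1 Hypergraphs and Chordal Graphs

A *hypergraph* $\mathcal H$ is a family of sets of attributes, called *hyperedges*, which together contain every attribute. For a set $D$ of attributes, $\mathcal H-D$ is obtained by deleting $D$ from every hyperedge. We say that $D$ *separates* $Y$ from $Z$ if no component of $\mathcal H-D$ meets both $Y$ and $Z$.

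A *join tree* is a tree whose nodes $u$ are labeled by the hyperedges $h_u$ so that the nodes containing any given attribute form a subtree. A hypergraph is *acyclic* if it has a join tree. The *J-key* of a tree edge $e=uu'$ is $J_e=h_u\cap h_{u'}$. It separates the remaining attributes on one side of $e$ from those on the other.

A graph is *chordal* if it has no chordless cycle of length at least four. We use the following standard facts [5], [8].

- A graph is chordal if and only if its maximal cliques can be arranged in a join tree, called a *clique tree*. Two vertices are then adjacent if and only if their subtrees share a node.
- A chordal graph has no more maximal cliques than vertices. In polynomial time one can find either a clique tree of a given graph or a chordless cycle of length at least four.
- The set of intersections of neighboring cliques is the same for all clique trees of a graph.
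- Pairwise intersecting subtrees of a tree have a common node (the *Helly property*).

### 2.2 Probabilistic Dependencies

Let $\mathcal N$ be a set of $n\ge1$ attributes. Domains are finite but may have any size, and probabilities may be zero. We write $XY$ for $X\cup Y$.

For disjoint $X,Y,Z\subseteq\mathcal N$, the *generalized multivalued dependency* (GMVD) $X\Rightarrow\Rightarrow Y\mid Z$ states that $Y$ and $Z$ are independent given $X$ [22]. It is *nonembedded* if $XYZ=\mathcal N$. **Throughout, $G$ is a set of nonembedded GMVDs.** The left sides of its members are its *keys*. A *model* of $G$ is a distribution satisfying every member of $G$. We write $G\models\sigma$ if every model satisfies $\sigma$, and we call two sets *equivalent* if they have the same models.

For each $X\subseteq\mathcal N$, there is a partition $Dep(X)$ of $\mathcal N-X$, the *dependency basis*, such that $G\models X\Rightarrow\Rightarrow Y\mid \mathcal N-XY$ if and only if $Y$ is a union of members of $Dep(X)$. It can be computed in polynomial time [22, Section 4.2].

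Let $\Delta(t,t')$ be the set of attributes on which the tuples $t$ and $t'$ differ. *Exchanging* a set $W$ means swapping the values of $t$ and $t'$ on $W$. This gives two tuples $\bar t,\bar t'$ with the same difference set. A distribution $\phi$ satisfies a nonembedded GMVD $X\Rightarrow\Rightarrow Y\mid Z$ if and only if

$$\phi(t)\,\phi(t')=\phi(\bar t)\,\phi(\bar t') \tag{1}$$

holds for the exchange of $Y$ in every pair that agrees on $X$. An exchange is its own inverse, so it suffices to check pairs $t,t'$ in the support of $\phi$.

### 2.3 Networks with Auxiliary Attributes

A distribution *factorizes* on $\mathcal H$ if it is proportional to a product of nonnegative potentials on the hyperedges. We need two standard facts [15].

**(F1)** If a distribution factorizes on $\mathcal H$ and $D$ separates $Y$ from $Z$, then $Y$ and $Z$ are independent given $D$.

**(F2)** If the attributes on the two sides of every edge $e$ of a join tree of $\mathcal H$ are independent given $J_e$, then the distribution factorizes on $\mathcal H$.

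A *network* over $\mathcal N$ consists of a finite set $\mathcal L$ of *auxiliary attributes*, a hypergraph or a directed acyclic graph (DAG) on $\mathcal N\mathcal L$, and a set $\mathcal F$ of functional dependencies (FDs) on $\mathcal N\mathcal L$. It *generates* a distribution $\phi$ on $\mathcal N$ if $\phi$ is the marginal of a distribution $\psi$ on $\mathcal N\mathcal L$ such that

1. the support of $\psi$ satisfies $\mathcal F$, and
2. $\psi$ factorizes on the hypergraph, or is a product of conditional probability tables for the DAG.

The network *represents* $G$ if the distributions it generates are exactly the models of $G$.

## 3 Related Research

A nonembedded GMVD $X\Rightarrow\Rightarrow Y\mid Z$ *splits* a set that meets both $Y$ and $Z$. Following Lien [16], the set $G$ is *conflict-free* if

1. no member of $G$ splits a key, and
2. $Dep(X)\cap Dep(X')\subseteq Dep(X\cap X')$ for all keys $X,X'$.

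For relational databases, Beeri, Fagin, Maier, and Yannakakis [2] proved that a set of multivalued dependencies is equivalent to an acyclic join dependency exactly when it has a conflict-free cover. Goodman and Tay [11] and Lakshmanan [14] gave further characterizations, and [14] tests for such a cover in polynomial time. Theorems 2 and 3 of Wong and Butz [22] establish the perfect-map and its uniqueness for GMVDs. Thus conflict-freedom is the limit of what an acyclic hypergraph on the original attributes can express.

The closest earlier work is that of Beeri and Kifer [3], [4]. They showed, for relations, that a set satisfying Condition 1 can be made to satisfy Condition 2 by adding attributes and dependencies. They also showed that the outcome is independent of the choices made and can be computed efficiently. The idea of repairing a scheme with new attributes is theirs and Sciore's [21]. The method of [3], [4] assumes that keys are not split. Our construction applies to distributions, covers every set satisfying Condition 1 (Proposition 3), and covers many sets for which every cover splits a key (Examples 1 and 3).

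On the probabilistic side, an undirected graph captures the consequences of any $G$ for strictly positive distributions [10]. With zeros, Moussouris [17] showed that the global Markov property of a cycle does not force factorization. Geiger, Meek, and Sturmfels [9] showed that it does so exactly for chordal graphs. Kahle and Sullivant [12] recover factorization by restricting the support. These results keep the attribute set fixed.

The values of our auxiliary attributes are connected components of the support, as in the common information of Gács and Körner [7]. Fink [6] and Peters [18] used such components to describe the failure of the intersection axiom. Rauh and Ay [19] used them for any family of nonembedded statements in which one fixed variable forms one side of every statement. Proposition 5 extends their argument to statements that vary on both sides.

We know of no earlier characterization of the sets $G$ that can be represented by a network.

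## 4 Constructing the Dependency Structure

### 4.1 A Scheme Design Problem

Suppose that three experts, working with $\mathcal N=\{A_1,A_2,A_3,A_4\}$, supply

$$G_1=\{A_2A_4\Rightarrow\Rightarrow A_1\mid A_3,\quad A_2A_3\Rightarrow\Rightarrow A_1\mid A_4,\quad A_1A_3\Rightarrow\Rightarrow A_2\mid A_4\}.$$

The first statement splits the key of the third, so Condition 1 fails. Condition 2 fails as well. Indeed, the first two statements do not imply $A_2\Rightarrow\Rightarrow A_1\mid A_3A_4$, even with the help of the third: let $A_2$ be constant and let $A_1=A_3=A_4$ be one random bit.

A hypergraph on $\mathcal N$ from which the first two statements can be inferred also yields this false consequence. Hence no hypergraph on $\mathcal N$ is a perfect-map of $G_1$. We will see that $G_1$ is nevertheless represented by an acyclic hypergraph with two auxiliary attributes.

### 4.2 Connected Sets and the Dependency Basis

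A GMVD $X\Rightarrow\Rightarrow Y\mid Z$ *cuts* a set $S$ if $S$ is disjoint from $X$ and meets both $Y$ and $Z$. A nonempty set $S\subseteq\mathcal N$ is *connected* if no member of $G$ cuts it.

Singletons are connected, and so is the union of two connected sets with a common attribute. The maximal connected subsets of a set $U$ therefore partition $U$. We call them the *components* of $U$.

The next proposition restates the known fact that two-tuple models decide implication from nonembedded statements [13], [20].

**Proposition 1.**

*(a) A nonempty set $S$ is connected if and only if the uniform distribution on two tuples with difference set $S$ is a model of $G$.*

*(b) The members of $Dep(X)$ are the components of $\mathcal N-X$.*

*(c) A GMVD, embedded or not, is implied by $G$ if and only if it cuts no connected set.*

Taking $X=\mathcal N-\Delta(t,t')$ in (b) gives a property that we use repeatedly.

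**(E)** Every model of $G$ satisfies (1) for the exchange of any component of $\Delta(t,t')$.

### 4.3 Hole-Free Dependencies

Two connected sets *touch* if their union is connected. If they do not touch, then they are disjoint and are the two components of their union.

The *touching graph* $\Gamma$ has the connected sets as vertices, two of them being adjacent when they touch. A *hole* of $G$ is a chordless cycle of length at least four in $\Gamma$. We call $G$ *hole-free* if it has no hole. By Proposition 1(a), equivalent sets have the same touching graph.

The graph $\Gamma$ can be exponentially large, but a small part of it is enough. A *block* is a singleton or a member of $Dep(K)$ for some key $K$. There are at most $n(|G|+1)$ blocks. The *block graph* is the subgraph of $\Gamma$ that they induce.

Suppose that the block graph has a clique tree $T$. For a block $B$, let $T_B$ be the subtree of cliques containing $B$. For any connected set $S$, put

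$$T_S=\bigcap\{T_B\mid B\text{ is a block and }S\subseteq B\},$$

where an empty intersection means $T$. We write $T_A$ for $T_{\{A\}}$. For each node $u$, let $Q_u$ be the family of connected sets $S$ with $u\in T_S$.

**Proposition 2.** *$G$ is hole-free if and only if its block graph is chordal. In that case:*

*(a) each $T_S$ is a nonempty subtree, the two definitions agree on blocks, and $S\subseteq S'$ implies $T_S\subseteq T_{S'}$;*

*(b) $S$ and $S'$ touch if and only if $T_S$ and $T_{S'}$ share a node;*

*(c) $T$, with the labels $Q_u$, is a clique tree of $\Gamma$.*

**Proposition 3.** *If no member of $G$ splits a key, then $G$ is hole-free.*

**Example 1.** Given a graph on $\mathcal N$, let $G$ state that any two nonadjacent attributes are independent given all the others. This is the pairwise Markov property. The connected sets are the singletons, the edges, and all sets of size at least three. Every connected set other than a singleton touches all connected sets. Hence $G$ is hole-free exactly when the given graph is chordal.

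The set $G_1$ arises from the path $A_1,A_2,A_3,A_4$, so it is hole-free. Any equivalent set must cut both $A_1A_3$ and $A_2A_4$. Since all larger sets are connected, a statement cutting $A_1A_3$ has key $A_2A_4$. Thus every cover of $G_1$ splits a key.

**Example 2.** It is not enough to examine single attributes. On the path $A_1,\dots,A_6$, let $G$ state that each attribute is independent of its nonneighbors given its neighbors. A set of size at least two is connected exactly when it induces no isolated vertex. The singletons induce a path in $\Gamma$, yet $A_1A_2,\ A_3,\ A_4,\ A_5A_6$ is a hole.

**Example 3.** Let $n\ge6$ and $r=\lfloor n/2\rfloor$, and let $\mathcal A$ be any family of $r$-element sets. Let $G$ contain all nonembedded GMVDs $X\Rightarrow\Rightarrow Y\mid Z$ with $|YZ|<r$ or $YZ\in\mathcal A$. No two singletons touch, and every other connected set touches all connected sets. Hence $G$ is hole-free.

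Any equivalent set splits every pair of attributes and has a key of size at least $n-r$, so it splits a key. Different families $\mathcal A$ give different connected sets. We obtain $2^{\binom nr}$ inequivalent hole-free sets, none of which has a cover satisfying Condition 1. By comparison, there are at most $2^{\binom n2}$ inequivalent conflict-free sets, since each is described by separation in a graph.

### 4.4 A Construction Algorithm

Let $G$ be hole-free. The *separator* of an edge $e=uu'$ of $T$ is

$$s_e=Q_u\cap Q_{u'}=\{S\mid e\text{ is an edge of }T_S\}.$$

Different edges may have the same separator. The *core* of a separator $s$ is $C(s)=\{A\mid\{A\}\in s\}$.

A set $X\subseteq\mathcal N$ *hits* $s$ if it meets every member of $s$. In that case $C(s)\subseteq X$, and $X$ hits every separator contained in $s$. We call $s$ *plain* if $C(s)$ hits $s$, and *anomalous* otherwise. Each anomalous separator receives one auxiliary attribute.

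**Algorithm 1**

> **procedure** Construction($G$)
> compute the block graph;
> **if** it is not chordal **then return** a hole;
> $T:=$ a clique tree of the block graph;
> $\mathcal L:=\{L_s\mid s\text{ is an anomalous separator}\}$;
> **for each** node $u$ of $T$:
> $\quad h_u:=\{A\in\mathcal N\mid u\in T_A\}\cup\{L_s\in\mathcal L\mid s\subseteq Q_u\}$;
> $\mathcal H:=\{h_u\mid u\text{ is a node of }T\}$;
> $\mathcal F:=\{K\to L_s\mid K\text{ is a key of }G,\ L_s\in\mathcal L,\ K\text{ hits }s\}$;
> **return** $(\mathcal H,\mathcal F)$

The nodes containing $L_s$ form the subtree $\bigcap_{S\in s}T_S$. Therefore $T$ is a join tree of $\mathcal H$, and $\mathcal H$ is acyclic. Its J-keys are

$$J_e=C(s_e)\cup\{L_s\in\mathcal L\mid s\subseteq s_e\}. \tag{2}$$

To read independencies from the output, we first enlarge the conditioning set by auxiliary attributes that it determines. The rule used is a form of the mixed inference rule for functional and multivalued dependencies in [1]. It refers only to $\mathcal H$ and $\mathcal F$.

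**Algorithm 2**

> **procedure** Enlarge($\mathcal H,\mathcal F,X$)
> $D:=X$;
> **while** some $K\to L$ in $\mathcal F$ has $L\notin D$, and the component of $\mathcal H-D$ containing $L$ is disjoint from $K$:
> $\quad D:=D\cup\{L\}$;
> **return** $X^*:=D$

A step that is available stays available as $D$ grows, until its attribute has been added. Hence $X^*$ does not depend on the order of the steps.

**Example 4.** The blocks of $G_1$ are the singletons, and the cliques of the block graph correspond to $A_1A_2$, $A_2A_3$, and $A_3A_4$. The two separators have cores $\{A_2\}$ and $\{A_3\}$. Each contains all connected sets of size at least two, so both are anomalous. Algorithm 1 returns

$$\mathcal H=\{A_1A_2L_1,\ A_2A_3L_1L_2,\ A_3A_4L_2\},$$

$$\mathcal F=\{A_2A_4\to L_1,\ A_2A_3\to L_1,\ A_2A_3\to L_2,\ A_1A_3\to L_2\}.$$

For $X=A_2A_4$, we get $X^*=A_2A_4L_1$, which separates $A_1$ from $A_3$. For $X=\{A_2\}$, nothing is added and nothing is separated. The false consequence of Section 4.1 is no longer inferred.

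### 4.5 The Relationship between the Constructed Structure and the Input

In Propositions 4 and 5, $G$ is hole-free and the notation is that of Algorithm 1. We first record two graphical properties.

**Proposition 4.** *Let $X\subseteq\mathcal N$.*

*(a) If $A$ and $A'$ lie in different members of $Dep(X)$, then there is an edge $e$, with $T_A$ and $T_{A'}$ on opposite sides, such that $X$ hits $s_e$.*

*(b) Let $D$ consist of $X$ and some attributes $L_s$ for which $X$ hits $s$. If $S$ is connected and disjoint from $X$, then $\big(\bigcup_{u\in T_S}h_u\big)-D$ lies within one component of $\mathcal H-D$.*

Next we describe the values of the auxiliary attributes. Let $\phi$ be a model of $G$ with support $R$, and let $s$ be a separator. An *$s$-move* passes between two tuples of $R$ whose difference set is connected and does not belong to $s$. The *$s$-classes* are the equivalence classes of $R$ generated by these moves.

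Suppose that $s=s_e$, and call the two sides of $e$ left and right. Let $Y_e$ and $Z_e$ consist of the attributes $A\in\mathcal N$ for which $T_A$ lies on the left and on the right, respectively. Then $C(s)$, $Y_e$, and $Z_e$ partition $\mathcal N$. If an $s$-move has difference set $S$, then $T_S$ lies on one side of $e$. We accordingly call it a *left move* or a *right move*. By Proposition 2(a), left moves change only attributes of $Y_e$, and right moves change only attributes of $Z_e$.

**Proposition 5.** *Let $s=s_e$.*

*(a) If $X$ hits $s$, then tuples of $R$ that agree on $X$ lie in the same $s$-class.*

*(b) $C(s)$ is constant on each $s$-class, and $Y_e$ and $Z_e$ are independent given the $s$-class.*

*(c) Two tuples of an $s$-class that agree on $Y_e$ are joined by right moves. Two that agree on $Z_e$ are joined by left moves.*

The next two theorems form the main result.

**Theorem 1.** *Let $G$ be a hole-free set of nonembedded GMVDs. The output $(\mathcal H,\mathcal F)$ of Algorithm 1 is a perfect-map of $G$ in the following sense. For all disjoint $X,Y,Z\subseteq\mathcal N$, whether or not $XYZ=\mathcal N$,*

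$$G\models X\Rightarrow\Rightarrow Y\mid Z\quad\text{if and only if}\quad X^*\text{ separates }Y\text{ from }Z\text{ in }\mathcal H.$$

**Proof.** We first show that, throughout Algorithm 2, $X$ hits $s$ for every $L_s\in D$. This is true initially. Suppose that it is true when $L_s$ is about to be added through $K\to L_s$, and that some $S\in s$ is disjoint from $X$. Since $K$ hits $s$, there is an attribute $A\in K\cap S$. The subtree $T_S$ contains $T_A$, and it contains an edge with separator $s$. Thus both $A$ and $L_s$ occur in hyperedges on $T_S$. By Proposition 4(b), they lie in the same component of $\mathcal H-D$. This contradicts the condition for adding $L_s$.

Proposition 4(b) therefore applies to $D=X^*$. It shows that every connected set disjoint from $X$ lies within one component of $\mathcal H-X^*$.

Conversely, let $W$ be a component of $\mathcal H-X^*$ such that $S=W\cap\mathcal N$ is nonempty. We claim that $S$ is connected. Otherwise, a member of $G$ with some key $K$ cuts $S$. Then $K\cap W=\emptyset$, and two attributes $A,A'\in S$ lie in different members of $Dep(K)$. Take the edge $e$ given by Proposition 4(a), so that $K$ hits $s_e$.

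Since $W$ contains both $A$ and $A'$, it meets $J_e$. It does not meet $C(s_e)$, because $C(s_e)\subseteq K$. By (2), it contains some $L_s$ with $s\subseteq s_e$. But then $K\to L_s$ belongs to $\mathcal F$, and Algorithm 2 would have added $L_s$. This proves the claim.

Hence two attributes of $\mathcal N-X$ lie in the same component of $\mathcal H-X^*$ exactly when they lie in a connected set disjoint from $X$. The theorem follows from Proposition 1(c). □

**Theorem 2.** *Let $G$ be a hole-free set of nonembedded GMVDs. Then the output $(\mathcal H,\mathcal F)$ of Algorithm 1 represents $G$.*

**Proof.** Suppose that $\psi$ factorizes on $\mathcal H$ and that its support satisfies $\mathcal F$. Let $K\Rightarrow\Rightarrow Y\mid Z$ belong to $G$, and put

$$D=K\cup\{L_s\in\mathcal L\mid K\text{ hits }s\}.$$

For any $A\in Y$ and $A'\in Z$, Proposition 4(a) and (2) give an edge $e$ between $T_A$ and $T_{A'}$ with $J_e\subseteq D$. Thus $D$ separates $Y$ from $Z$. By (F1), $Y$ and $Z$ are independent given $D$. On the support of $\psi$, the sets $D$ and $K$ determine each other. Hence $Y$ and $Z$ are independent given $K$, and the marginal of $\psi$ on $\mathcal N$ is a model of $G$.

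Conversely, let $\phi$ be a model of $G$. Extend it to $\psi$ by letting the value of $L_s$ be the $s$-class of the tuple. Proposition 5(a) shows that $\mathcal F$ is satisfied. It remains to verify the hypothesis of (F2) for each edge $e$.

We first check that $J_e$ and the $s_e$-class determine each other. The class determines $C(s_e)$ by Proposition 5(b). If $s\subseteq s_e$, then every $s_e$-move is an $s$-move, so the class also determines $L_s$. In the other direction, if $s_e$ is anomalous, then $J_e$ contains $L_{s_e}$. If $s_e$ is plain, then $C(s_e)$ determines the class by Proposition 5(a).

Now consider an auxiliary attribute $L_s\notin J_e$. It occurs on only one side of $e$, say the left. Choose an edge $f$ with $s=s_f$. Both ends of $f$ contain $L_s$, so $f$ lies on the left. The subtree of a right $s_e$-move therefore does not contain $f$, which means that such a move is an $s$-move. By Proposition 5(c), $L_s$ is a function of $Y_e$ and the $s_e$-class.

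Thus, given $J_e$, all attributes on the left are functions of $Y_e$. In the same way, all attributes on the right are functions of $Z_e$. The two sides are independent given $J_e$ by Proposition 5(b). Hence $\psi$ factorizes on $\mathcal H$. □

We finally show that the output is well defined and agrees with the earlier construction.

**Theorem 3.** *Algorithm 1 runs in time polynomial in $n$ and $|G|$. If $G$ is hole-free, then $\mathcal H$ has at most $n(|G|+1)$ hyperedges and fewer than that many auxiliary attributes. Equivalent hole-free inputs give the same $\mathcal H$, whichever clique tree is chosen.*

*Moreover, $G$ has an acyclic hypergraph on $\mathcal N$ as a perfect-map if and only if it is hole-free and $\mathcal L=\emptyset$. In that case $\mathcal H$ consists of the maximal hyperedges of that perfect-map.*

**Proof.** The block graph is found by computing one dependency basis for each key and testing unions of two blocks against the members of $G$. The tree $T$ has at most one node for each block, and there is at most one auxiliary attribute for each edge.

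Separators need not be listed in full. A connected set belongs to $s_e$ exactly when all blocks containing it do, and the same holds for $Q_u$. Inclusions and equalities among these families can therefore be tested on blocks alone. By Propositions 1(b) and 2(a), a set $X$ hits $s_e$ exactly when no $W\in Dep(X)$ has $e$ in $T_W$. All steps are thus polynomial.

The hypergraph $\mathcal H$ is defined from the maximal cliques and the separators of $\Gamma$. These depend only on $\Gamma$, and $\Gamma$ depends only on the models of $G$.

If $\mathcal L=\emptyset$, then $X^*=X$, and Theorem 1 says that $\mathcal H$ is an ordinary perfect-map. Conversely, let $\mathcal H'$ be an acyclic perfect-map on $\mathcal N$. Remove its nonmaximal hyperedges, and take a join tree $T'$, with subtrees $T'_A$.

A set $S$ is connected exactly when $Dep(\mathcal N-S)=\{S\}$, that is, when the intersection graph of the subtrees $T'_A$, $A\in S$, is connected. The union $T'_S$ of their nodes and edges is then a subtree. Two connected sets touch exactly when these subtrees share a node.

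The families $\{S\mid u\in T'_S\}$ are pairwise incomparable, because the hyperedges are. By the Helly property, they are the maximal cliques of $\Gamma$. Thus $T'$ is a clique tree of $\Gamma$, and $G$ is hole-free. Each edge of $T'_S$ is an edge of $T'_A$ for some $A\in S$, so every separator is plain. It follows that $\mathcal L=\emptyset$ and $\mathcal H=\mathcal H'$. □

In particular, on a conflict-free full minimum cover, Algorithm 1 returns the structure of [22], up to nonmaximal hyperedges. It does not require such a cover to be computed first.

## 5 Dependencies That Contain a Hole

We now show that no network represents a set with a hole. The idea is to find a support on which $G$ forces one ratio of probabilities to be the fifth power of another. The probabilities of a network are linear in each of its tables, and this is incompatible with such an equation unless the ratio is constant.

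Let $k\ge4$, and regard $\mathbb Z_k$ as a cycle. We consider tuples with one coordinate for each vertex. A *weight on $R$* is a function that is positive on the set $R$ of tuples and zero elsewhere. Given designated tuples $r(x,y,z)\in R$, for $x,y\in\{0,1\}$ and $0\le z\le5$, and a weight $\omega$ on $R$, put

$$c_\omega(z)=\frac{\omega(r(0,0,z))\,\omega(r(1,1,z))}{\omega(r(0,1,z))\,\omega(r(1,0,z))}.$$

**Proposition 6.** *For every $k\ge4$, there are a finite set $R$, designated tuples $r(x,y,z)\in R$, and a weight $w$ on $R$ with the following properties.*

*(a) For all $\xi,\xi'\in R$, the weight $w$ satisfies (1) for the exchange of any component of the subgraph that $\Delta(\xi,\xi')$ induces in the cycle.*

*(b) Let $\omega$ be a weight on $R$. Suppose that whenever two tuples of $R$ differ in exactly two nonadjacent coordinates, $\omega$ satisfies (1) for the exchange of one of them. Then*

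$$\frac{c_\omega(5)}{c_\omega(0)}=\left(\frac{c_\omega(1)}{c_\omega(0)}\right)^{5}. \tag{3}$$

*(c) $c_w(1)/c_w(0)=\sqrt2$.*

**Theorem 4.** *If a set $G$ of nonembedded GMVDs has a hole, then it has a model $\phi$, on suitable finite domains, such that every network generating $\phi$ also generates a distribution that violates $G$.*

**Proof.** Let $S_i$, $i\in\mathbb Z_k$, be a hole, and take $R$ and $w$ from Proposition 6. Map a tuple $\xi$ to the tuple $t(\xi)$ on $\mathcal N$ in which the attribute $A$ has the value $(\xi_i\mid A\in S_i)$. This map is injective, and

$$\Delta(t(\xi),t(\xi'))=\bigcup_{i\in\Delta(\xi,\xi')}S_i .$$

Let $\phi$ give $t(\xi)$ a probability proportional to $w(\xi)$.

We check that $\phi$ is a model. Let $X\Rightarrow\Rightarrow Y\mid Z$ belong to $G$, and let $t(\xi)$ and $t(\xi')$ be tuples of the support that agree on $X$. For each component $W$ of $\Delta(\xi,\xi')$ in the cycle, the set $\bigcup_{i\in W}S_i$ is connected and disjoint from $X$. It therefore lies within $Y$ or within $Z$. Exchanging $Y$ amounts to exchanging the components of the first kind, one after another. Proposition 6(a) gives (1).

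Next, let $\phi'$ be any model with the same support, and put $\omega(\xi)=\phi'(t(\xi))$. If $\xi$ and $\xi'$ differ in exactly two nonadjacent coordinates $i,i'$, then $S_i$ and $S_{i'}$ are the components of $\Delta(t(\xi),t(\xi'))$. By (E), $\omega$ satisfies the hypothesis of Proposition 6(b). Hence it satisfies (3), and so does every positive multiple of $\omega$.

Suppose now that a network generates $\phi$, with tables $\theta_1,\dots,\theta_l$, and that it generates only models of $G$. For each $i$, choose a table $\theta_i'$ with rational entries and the same zeros as $\theta_i$. For a potential, use zeros and ones. For a conditional probability table, use the uniform distribution on the support of each row.

Replace the tables one at a time, passing from $\theta_i$ to $\theta'_i$ through

$$(1-\mu)\theta_i+\mu\theta_i',\qquad 0\le\mu\le1 .$$

The support on $\mathcal N\mathcal L$ never changes, so the FDs continue to hold. Every marginal obtained along the way is therefore a model of $G$ with the same support as $\phi$.

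During one replacement, let $\omega_\mu(\xi)$ be the sum, over the auxiliary attributes, of the product of the tables at $t(\xi)$. This is a polynomial of degree at most one in $\mu$. Put

$$f(\mu)=c_{\omega_\mu}(1)/c_{\omega_\mu}(0).$$

By (3), $f^5$ is a quotient of two polynomials of degree at most four. If $f$ were a nonconstant rational function, then $f^5$ in lowest terms would have a numerator or a denominator of degree at least five. Thus $f$ is constant.

The ratio $c_\omega(1)/c_\omega(0)$ therefore keeps its initial value $\sqrt2$ through all the replacements. At the end every table is rational, so the ratio is rational. This is a contradiction. □

Combining Theorems 2 and 4 with Proposition 2 gives the characterization.

**Corollary 1.** *For a set $G$ of nonembedded GMVDs, with finite domains of unrestricted size, the following are equivalent:*

1. *The block graph of $G$ is chordal.*
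2. *$G$ is represented by an acyclic hypergraph with auxiliary attributes and FDs.*
3. *$G$ is represented by some Markov or Bayesian network with auxiliary attributes and FDs.*

Theorem 4 concerns representation, and not merely agreement of the implied independencies. The latter can always be arranged with a possibly cyclic hypergraph. For each pair $A,A'$, add an attribute $L_{AA'}$ that shares one two-element hyperedge with $A$ and another with $A'$. Impose $K\to L_{AA'}$ whenever a member of $G$ with key $K$ splits the pair. By (F1), this network generates only models of $G$.

It also generates the two-tuple model of each connected set $S$: let $L_{AA'}$ copy the random bit when $A,A'\in S$, and let it be constant otherwise. By Proposition 1, the network implies the same GMVDs on $\mathcal N$ as $G$. If $G$ has a hole, however, it must exclude some distributions that the experts allow.

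## 6 Conclusion

For nonembedded independencies, we have extended the perfect-map theorem of [22] from conflict-free sets to hole-free sets, at the price of auxiliary attributes and functional dependencies. The constructed hypergraph is acyclic, depends only on the logical content of the input, and is found in polynomial time. Together with its functional dependencies, it generates exactly the models of the input. When there is a hole, Algorithm 1 exhibits one, and no Markov or Bayesian network represents the input. This is the only case in which the experts need to be consulted again.

Two restrictions remain. Embedded independencies are covered as consequences but not as input. Also, Theorem 4 chooses its own domains, so it does not settle representability when the domain sizes are fixed in advance.

## Appendix

## Proofs of Propositions

**Proof of Proposition 1.** Consider the uniform distribution on two tuples with difference set $S$, and any GMVD $X\Rightarrow\Rightarrow Y\mid Z$. If $X$ meets $S$, then $X$ determines the tuple. If $Y$ or $Z$ misses $S$, then that set is constant. In both cases the GMVD holds. In the remaining case, $X$ is constant while $Y$ and $Z$ are nonconstant and determine each other, so the GMVD fails. Thus it fails exactly when it cuts $S$. This proves (a), and it shows that no consequence of $G$ cuts a connected set.

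In particular, each connected subset of $\mathcal N-X$ lies within one member of $Dep(X)$. For (b), it remains to show that each $W\in Dep(X)$ is connected. Suppose that $K\Rightarrow\Rightarrow Y\mid Z$ in $G$ cuts $W$. By weak union, $W\cap Y$ is independent of $W\cap Z$ given $\mathcal N-W$. Also, $W\cap Y$ is independent of $\mathcal N-XW$ given $X$. By contraction, $W\cap Y$ is independent of all the remaining attributes given $X$. Since $W\cap Y$ is a nonempty proper subset of $W$, this contradicts $W\in Dep(X)$.

For (c), suppose that $X\Rightarrow\Rightarrow Y\mid Z$ cuts no connected set. By (b), the union of the members of $Dep(X)$ that meet $Y$ is disjoint from $Z$. This union is independent of the remaining attributes given $X$, so the GMVD follows by decomposition. The converse was shown above. □

**Proof of Proposition 2.** The block graph is an induced subgraph of $\Gamma$, so it is chordal if $G$ is hole-free. Assume now that it is chordal.

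If $S\subseteq S'$ are connected, then every set touching $S$ also touches $S'$. Hence, for blocks $B\subseteq B'$, every maximal clique containing $B$ contains $B'$. The two definitions of $T_B$ therefore agree. The blocks containing $S$ touch pairwise, so $T_S$ is a nonempty subtree by the Helly property. Monotonicity is immediate from the definition. This proves (a).

If $S$ and $S'$ touch, then the blocks containing $S$ or $S'$ touch pairwise. By the Helly property, $T_S$ and $T_{S'}$ share a node. If they do not touch, then a member of $G$ with some key $K$ cuts $S\cup S'$. The sets $S$ and $S'$ then lie in different members $B,B'$ of $Dep(K)$. These are blocks, and they do not touch, by Proposition 1(b). Thus $T_B$ and $T_{B'}$ are disjoint, and so are $T_S$ and $T_{S'}$. This proves (b).

By (b), each $Q_u$ is a clique of $\Gamma$, and by the Helly property every clique lies in some $Q_u$. The families $Q_u$ are pairwise incomparable, since this is already true of their blocks. They are therefore the maximal cliques of $\Gamma$. This proves (c) and shows that $\Gamma$ is chordal. □

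**Proof of Proposition 3.** Suppose that $S_1,\dots,S_k$ is a hole. Some member of $G$, with key $K$, cuts $S_1\cup S_3$. The sets $S_1\cup S_2\cup S_3$ and $S_3\cup\dots\cup S_k\cup S_1$ are connected, so $K$ meets both. Hence $K$ meets $S_2$, and it meets some $S_j$ with $4\le j\le k$.

Since $S_2$ and $S_j$ do not touch, some member of $G$ cuts their union. It has $S_2$ on one side and $S_j$ on the other, so it splits the key $K$. □

**Proof of Proposition 4.** (a) Distinct members of $Dep(X)$ do not touch, so their subtrees are pairwise disjoint. Let $W$ and $W'$ be the members containing $A$ and $A'$. Let $e$ be the first edge on the shortest path from $T_W$ to $T_{W'}$. Exactly one end of $e$ lies in $T_W$, so $e$ belongs to the subtree of no member of $Dep(X)$. Every connected set disjoint from $X$ lies in such a member. Hence $X$ hits $s_e$. The subtrees $T_A\subseteq T_W$ and $T_{A'}\subseteq T_{W'}$ lie on opposite sides of $e$.

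(b) It suffices to show that $J_e-D$ is nonempty for every edge $e$ of $T_S$. We have $S\in s_e$, so $X$ does not hit $s_e$. If $s_e$ is anomalous, then $L_{s_e}\in J_e-D$. If it is plain, then $C(s_e)$ meets $S$, and any common attribute lies in $J_e-D$. □

**Proof of Proposition 5.** (a) Let $t,t'\in R$ be distinct and agree on $X$, and let $W$ be a component of $\Delta(t,t')$. Since $W$ is disjoint from $X$, it does not belong to $s$. By (E), exchanging $W$ gives a tuple $\bar t\in R$, and the passage from $t$ to $\bar t$ is an $s$-move. The tuples $\bar t$ and $t'$ agree on $X$ and have a smaller difference set. The claim follows by induction.

(b) and (c) No $s$-move changes $C(s)$. We fix its value and write tuples as pairs $(y,z)$ of values on $Y_e$ and $Z_e$.

Suppose that $(y,z)$ is joined to $(y',z)$ by a left move and to $(y,z')$ by a right move. The two difference sets have disjoint subtrees, so they do not touch. Applying (E) to $(y',z)$ and $(y,z')$ gives

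$$\phi(y',z)\,\phi(y,z')=\phi(y,z)\,\phi(y',z').$$

In particular, $(y',z')\in R$, and the other two sides of this square are again a left move and a right move.

Now take a sequence of left moves from $(y_0,z_0)$ to $(y,z_0)$, and a sequence of right moves from $(y_0,z_0)$ to $(y_0,z)$. Completing the grid one square at a time shows that all its points lie in $R$, and that

$$\phi(y,z)=\frac{\phi(y,z_0)\,\phi(y_0,z)}{\phi(y_0,z_0)}. \tag{4}$$

Fix $(y_0,z_0)\in R$, and let $\mathcal Y$ and $\mathcal Z$ be the sets of all $y$ and all $z$ reachable in this way. Then $\mathcal Y\times\mathcal Z$ lies in the class of $(y_0,z_0)$. Within this product, each $(y,z)$ is joined to $(y,z_0)$ by right moves and to $(y_0,z)$ by left moves.

Consider a left move from $(y,z)\in\mathcal Y\times\mathcal Z$ to $(y',z)$. Apply the grid argument at $(y,z)$, using this move and the right moves leading to $(y,z_0)$. It gives a left move from $(y,z_0)$ to $(y',z_0)$, so $y'\in\mathcal Y$. Right moves are treated in the same way. Hence the class equals $\mathcal Y\times\mathcal Z$. This proves (c), and (4) proves (b). □

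**Proof of Proposition 6.** We use three *registers* $g_0,g_1,g_2$, indexed modulo 3, whose contents are called $x,y,z$, respectively. A *layout* assigns a register to each vertex of the cycle so that each register occupies a nonempty arc. Any two of the three arcs are adjacent. We move the registers around the cycle so that they return to their starting places with $z$ shifted by one.

*The motion.* For $q\in\mathbb Z$, phase $q$ begins with $g_q$ at vertex $q$, with $g_{q+1}$ at vertex $q+1$, and with $g_{q+2}$ on the vertices $q+2,\dots,q+k-1$. The phase visits the vertices

$$q+k-1,\ q+k-2,\ \dots,\ q+3,\quad\text{and then}\quad q+4,\ \dots,\ q+k-1,$$

where the second list is empty if $k=4$. Each visit is one *step* and assigns the visited vertex to $g_q$. The phase ends with the initial layout of phase $q+1$.

A phase has $d=2k-7$ steps. Number the steps so that phase $q$ starts with step $qd$. Let $v_j$ be the vertex visited at step $j$, and let $\lambda_j$ be the layout after that step. Both are periodic with period $m=3kd$. The following properties are read from the definition.

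- **(P1)** The vertices $v_j$ and $v_{j+1}$ are adjacent. Every vertex is visited during any $m/3$ consecutive steps, since $v_{qd}=q-1$.
- **(P2)** Some register occupies the same single vertex in $\lambda_{j-1}$ and $\lambda_j$, and this vertex is neither $v_j$ nor adjacent to it. In phase $q$, this register is $g_{q+1}$.
- **(P3)** If $j\equiv0\pmod m$, then a neighbor of $v_j$ holds $g_2$. If $j\equiv d\pmod m$, then the two neighbors of $v_j$ hold $g_0$ and $g_1$.

*The tuples.* For $j,z\in\mathbb Z$ and $x,y\in\{0,1\}$, define a tuple $\tau(j;x,y,z)$ as follows. Let $b\le j$ be the last step that visited the vertex $i$. Coordinate $i$ is the pair $(b\bmod m,\ a)$, where $a$ is $x$, $y$, or $z-\lfloor b/m\rfloor$ according as $\lambda_j$ assigns $g_0$, $g_1$, or $g_2$ to $i$. Then

$$\tau(j+m;x,y,z+1)=\tau(j;x,y,z). \tag{5}$$

Call $z$ *admissible at $j$* if $0\le z-\lfloor j/m\rfloor\le5$. Let $R$ consist of the tuples $\tau(j;x,y,z)$ with $z$ admissible at $j$. It is finite by (5). Put $o_j=\lfloor(j-d)/m\rfloor$, and define

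$$w(\tau(j;x,y,z))=\big(\sqrt2\big)^{\,xy(z-o_j)},\qquad r(x,y,z)=\tau(0;x,y,z).$$

Admissibility and the exponent are both invariant under the shift in (5).

Using (5), we can write any two tuples of $R$, in a suitable order, as

$$\xi=\tau(j;x,y,z),\qquad \xi'=\tau(j';x',y',z'),\qquad j\le j'\le j+m/2 .$$

Let $V=\{v_{j+1},\dots,v_{j'}\}$, and let $E$ be the set of registers whose contents differ in the two lists. By (P1), the last visits to any vertex, as of times $j$ and $j'$, are less than $m$ steps apart. They are therefore congruent modulo $m$ only when they are equal. It follows that

$$\Delta(\xi,\xi')=V\cup\{i\notin V\mid i\text{ holds a register of }E\}. \tag{6}$$

Here the register at a vertex outside $V$ is the same at all times from $j$ to $j'$. In particular, $\xi=\xi'$ only if $j=j'$ and $E=\emptyset$. Thus $w$ is well defined. Since $c_w(z)=(\sqrt2)^{z-o_0}$, property (c) holds.

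*Property (a).* There is nothing to prove if $\Delta(\xi,\xi')$ is empty or connected in the cycle. This covers $j=j'$, because any union of register arcs is connected. Otherwise, $V$ is nonempty and connected by (P1), and $\Delta(\xi,\xi')$ has a component $W$ not containing $V$. No vertex of $V$ lies in $W$ or is adjacent to it.

At any time from $j$ to $j'$, consider the vertices holding a register of $E$. They form a connected set. By (6), this set contains $W$ and contains no vertex outside $W$ that is adjacent to $W$. It therefore equals $W$. Hence $V$ and $W$ are the only components, and exchanging either one produces the pair

$$\tau(j;x',y',z'),\qquad\tau(j';x,y,z).$$

Moreover, none of the steps $j+1,\dots,j'$ visits a vertex with a neighbor holding a register of $E$. By (P3), if $z\ne z'$, then $\lfloor j/m\rfloor=\lfloor j'/m\rfloor$. The two new tuples therefore belong to $R$, as they trivially do when $z=z'$. Also by (P3), if $(x,y)\neq(x',y')$, then $o_j=o_{j'}$. The sums of the exponents before and after the exchange differ by

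$$(xy-x'y')(o_{j'}-o_j)=0 .$$

This proves (1) for $w$.

*Property (b).* Write $\omega_j(x,y,z)$ for $\omega(\tau(j;x,y,z))$. When $z$ and $z+1$ are admissible at $j$, put

$$\rho_j(z)=\prod_{x,y,\epsilon\in\{0,1\}}\omega_j(x,y,z+\epsilon)^{(-1)^{x+y+\epsilon+1}} .$$

Thus $\rho_0(z)=c_\omega(z+1)/c_\omega(z)$.

Fix a step $j$, and let $g$ be the register given by (P2). Let $\alpha$ and $\alpha'$ be triples $(x,y,z)$ that differ only in the content of $g$ and are admissible at both $j-1$ and $j$. By (6), the tuples $\tau(j-1;\alpha)$ and $\tau(j;\alpha')$ differ in exactly two nonadjacent coordinates. The hypothesis on $\omega$ gives

$$\frac{\omega_j(\alpha)}{\omega_{j-1}(\alpha)}=\frac{\omega_j(\alpha')}{\omega_{j-1}(\alpha')}.$$

The eight triples in the definition of $\rho_j(z)$ fall into four pairs that differ only in $g$, and the two members of a pair have opposite exponents. Hence $\rho_j(z)=\rho_{j-1}(z)$ whenever both are defined.

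For $1\le z\le4$, the values $z$ and $z+1$ are admissible at all times $0,1,\dots,m$. Together with (5), this yields

$$\rho_0(z)=\rho_m(z)=\rho_0(z-1).$$

The five numbers $\rho_0(0),\dots,\rho_0(4)$ are therefore equal. Their product is $c_\omega(5)/c_\omega(0)$, which proves (3). □

## References

[1] C. Beeri, R. Fagin, and J.H. Howard, "A Complete Axiomatization for Functional and Multivalued Dependencies in Database Relations," *Proc. ACM SIGMOD*, pp. 47-61, 1977.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, "On the Desirability of Acyclic Database Schemes," *J. ACM*, vol. 30, no. 3, pp. 479-513, 1983.

[3] C. Beeri and M. Kifer, "Elimination of Intersection Anomalies from Database Schemes," *J. ACM*, vol. 33, no. 3, pp. 423-450, 1986.

[4] C. Beeri and M. Kifer, "A Theory of Intersection Anomalies in Relational Database Schemes," *J. ACM*, vol. 34, no. 3, 1987.

[5] J.R.S. Blair and B. Peyton, "An Introduction to Chordal Graphs and Clique Trees," *Graph Theory and Sparse Matrix Computation*, pp. 1-29, Springer, 1993.

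[6] A. Fink, "The Binomial Ideal of the Intersection Axiom for Conditional Probabilities," *J. Algebraic Combinatorics*, vol. 33, pp. 455-463, 2011.

[7] P. Gács and J. Körner, "Common Information Is Far Less than Mutual Information," *Problems of Control and Information Theory*, vol. 2, pp. 149-162, 1973.

[8] F. Gavril, "The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs," *J. Combinatorial Theory B*, vol. 16, pp. 47-56, 1974.

[9] D. Geiger, C. Meek, and B. Sturmfels, "On the Toric Algebra of Graphical Models," *Annals of Statistics*, vol. 34, no. 3, pp. 1463-1492, 2006.

[10] D. Geiger and J. Pearl, "Logical and Algorithmic Properties of Conditional Independence and Graphical Models," *Annals of Statistics*, vol. 21, no. 4, pp. 2001-2021, 1993.

[11] N. Goodman and Y.C. Tay, "A Characterization of Multivalued Dependencies Equivalent to a Join Dependency," *Information Processing Letters*, vol. 18, pp. 261-266, 1984.

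[12] T. Kahle and S. Sullivant, "Lattice Supported Distributions and Graphical Models," arXiv:2411.03139, 2024.

[13] B. Kenig and D. Suciu, "Integrity Constraints Revisited: From Exact to Approximate Implication," arXiv:1812.09987, 2018.

[14] V.S. Lakshmanan, "Split-Freedom and MVD-Intersection: A New Characterization of Multivalued Dependencies Having Conflict-Free Covers," *Theoretical Computer Science*, vol. 62, 1988.

[15] S.L. Lauritzen, *Graphical Models*. Oxford Univ. Press, 1996.

[16] Y.E. Lien, "On the Equivalence of Database Models," *J. ACM*, vol. 29, no. 2, 1982.

[17] J. Moussouris, "Gibbs and Markov Random Systems with Constraints," *J. Statistical Physics*, vol. 10, pp. 11-33, 1974.

[18] J. Peters, "On the Intersection Property of Conditional Independence and Its Application to Causal Discovery," arXiv:1403.0408, 2014.

[19] J. Rauh and N. Ay, "Robustness and Conditional Independence Ideals," arXiv:1110.1338, 2011.

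[20] Y. Sagiv, C. Delobel, D.S. Parker, and R. Fagin, "An Equivalence between Relational Database Dependencies and a Fragment of Propositional Logic," *J. ACM*, vol. 28, no. 3, pp. 435-453, 1981.

[21] E. Sciore, "Improving Database Schemes by Adding Attributes," *Proc. ACM Symp. Principles of Database Systems*, 1983.

[22] S.K.M. Wong and C.J. Butz, "Constructing the Dependency Structure of a Multiagent Probabilistic Network," *IEEE Trans. Knowledge and Data Eng.*, vol. 13, no. 3, pp. 395-415, 2001.
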